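# Last-Iterate Convergence of Split Gibbs Discrete Diffusion Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the sample returned by SGDD, the split Gibbs posterior sampler for discrete diffusion priors. The existing guarantee bounds a relative Fisher information averaged over all $K$ iterations at a fixed noise level. We prove the same $O(1/K)$ rate for the last iteration, from any initialization and without convexity, isoperimetry or bounded density ratios. Score and discretization errors enter quadratically instead of linearly. We also prove an $O(K^{-2/3})$ last-iterate bound for the annealed schedule used in practice, and we compare the output with the true posterior. When the two arguments of the Fisher information are exchanged, the last iterate can be worse than the average. For exact steps and initial divergence $R$, its worst-case rate is then $R^{3/2}/K$ up to logarithmic factors, whereas the average has rate $R/K$.

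## 1 Introduction

We consider sampling from a posterior $\pi_*\propto p\,\ell$ on a finite product space, where the prior $p$ is represented by a discrete diffusion model and $\ell$ is a likelihood or an exponentiated reward. The SGDD algorithm of Chu et al. [1] applies split Gibbs sampling [2] to this problem. Each iteration consists of a likelihood step and a partial reverse diffusion from a noise level $\eta$.

Theorem 1 of [1] concerns the relative Fisher information $I_k$ between the stationary process and the algorithm during the $k$-th prior step. For fixed $\eta$, it states that

$$
\frac1K\sum_{k=1}^K I_k\ \lesssim\ \frac{\mathsf{KL}_0}{K\eta}+\frac{M\epsilon}{c_B}+\frac{ML\eta}{c_BH}. \tag{1}
$$

Here $\mathsf{KL}_0$ is the initial divergence, $\epsilon$ is the score error, $M$ bounds the jump rates, $L$ measures time regularity, and $H$ is the number of discretization steps. The constant $c_B$ depends on an assumed bound on density ratios along the whole run. Fisher information need not decrease with $k$, so (1) gives no decay for the last iteration, which produces the output. It also does not cover annealing.

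In this paper, we address both points. We compare the sampler with a copy from which one iteration has been deleted. Approximate reversibility shows that the deletion has little effect on the output, which bounds the entropy dissipated in the last iteration. The argument applies directly to the inexact sampler, so errors do not accumulate with $K$.

Two families of examples complement the upper bounds. They show that the $1/K$ and squared-error terms are sharp, and that the order of the arguments in the Fisher information changes the answer.

## 2 Preliminaries

### 2.1 Discrete Diffusion Models

Let $\mathcal X=\{1,\dots,N\}^D$ with $N\ge2$, let $d$ be the Hamming distance, and let $p,\ell>0$. Distributions are row vectors. The uniform forward process [3] resamples each coordinate at rate one. Its kernel is

$$
P_t(x,z)\propto a(t)^{d(x,z)},\qquad a(t)=\frac{e^t-1}{e^t+N-1}.
$$

Write $p_t=pP_t$. For neighbors $x,y$, the concrete score is $s(x;t)_y=p_t(y)/p_t(x)$. The reverse process from level $\eta$ has jump rates $Q_t(x,y)=s(x;\eta-t)_y/N$ for $0\le t\le\eta$.

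With $\psi(\rho)=\rho-1-\log\rho$, the relative Fisher information used in [1] is

$$
\mathsf{FI}_Q(\alpha\|\beta)=\sum_{x\ne y}\alpha(x)Q(x,y)\,\psi\!\left(\frac{\alpha(y)\beta(x)}{\beta(y)\alpha(x)}\right).
$$

The Rényi divergence is $\mathsf D_\lambda(\alpha\|\beta)=\frac1{\lambda-1}\log\sum\alpha^\lambda\beta^{1-\lambda}$. Throughout, $c$ and $C$ denote positive universal constants.

### 2.2 Convergence Analyses of Related Samplers

The closest work falls into three groups.

**Averaged Fisher information bounds** were developed for non-log-concave sampling by Balasubramanian et al. [4] and applied to diffusion priors in [5, 6]. The discrete bound (1) uses an inequality of the type studied by Hilder et al. [7]. Chewi and Wibisono [8] prove decay in an averaged sense for the proximal sampler, and Chen et al. [9] improve the resulting query complexity. These guarantees concern an average or a selected iterate, rather than a prescribed one.

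**Bounds under global conditions** do control the last iterate. Wibisono [10] and Nguyen and Nguyen [11] assume strong log-concavity, and the rate of Xu and Chi [12] depends on a spectral gap. For multimodal posteriors the gap can be exponentially small.

**Time regularity of Markov chains** supplies our main ideas. Sağlam [13] proves near log-convexity of $t\mapsto\langle v,S^tu\rangle$ for nonnegative $u,v$ and symmetric nonnegative $S$. He conditions a walk on its endpoint, expands its entropy in both time directions, and shortens it where its forward and backward kernels overlap. Lemma 3 adopts these three ideas. His comparison loses a constant factor, while we need a factor $1+O(1/K)$ and must allow inexact, time-dependent kernels. In continuous time, Nishiyama and Hasegawa [14] bound the speed of a law by its entropy production, in the manner of thermodynamic uncertainty relations. Lemma 5 is a discrete-time counterpart. Its proof uses $L^q$ numerical ranges with $q$ near one, as Liskevich and Perelmuter [15] do for symmetric semigroups.

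## 3 Method and Guarantees

### 3.1 The Split Gibbs Sampler

At noise level $\eta$, the augmented target is $\pi(x,z)\propto p(x)P_\eta(x,z)\ell(z)$, with marginals $\pi^X$ and $\pi^Z$. We use the forward kernel itself as the coupling, since this makes the prior step a reverse diffusion. The potential printed in [1] agrees with this choice for $N=2$ and otherwise carries an extra weight $(N-1)^{d(x,z)}$.

An exact iteration applies $B(x,z)=\pi(z\mid x)$ and then $A(z,x)=\pi(x\mid z)$. The kernel $A$ is generated by the rates $Q_t$.

### 3.2 Inexact Prior and Likelihood Steps

The implemented prior step has rates $\tilde Q_t$ and kernel $\tilde A$. The implemented likelihood step has kernel $\tilde B$. We assume:

1. $\sum_{y\neq x}Q_t(x,y)\le M$ for all $x$ and $t\in[0,\eta]$.
2. $|\tilde Q_t(x,y)-Q_t(x,y)|\le\kappa\,Q_t(x,y)$ for $x\ne y$, where $\kappa\le1/2$.
3. For each $x$, the $\mathsf D_4$ divergence between $B(x,\cdot)$ and $\tilde B(x,\cdot)$ is at most $\delta_\ell$ in both orders.

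As in the proof in [1], discretization means freezing the learned rates at the start of each of $H$ equal intervals. That paper assumes a relative score error of at most $\epsilon\le1$, and a relative change of at most $L\Delta t$ in the true score over time $\Delta t$. These give $\kappa=\epsilon+2L\eta/H$. An exact likelihood step has $\delta_\ell=0$.

Let $\mu^{(k)}$ be the law of $x$ after $k$ iterations. Let $R_0$ be the larger of the two $\mathsf D_4$ divergences between $\mu^{(0)}$ and $\pi^X$. Put

$$
\delta=\delta_\ell+8M\eta\kappa^2,\qquad V=D\log\big(eN^2M(1+N/\eta)\big),\qquad R=\min\{R_0,V\}.
$$

Thus $R$ is at most nearly linear in $D$, for every initialization and every likelihood. If $\mu^{(0)}=p$, then $R\le D\log(1+N/\eta)$, because $\pi^X/p$ lies between $a(\eta)^D$ and $a(\eta)^{-D}$.

### 3.3 Convergence of the Last Iterate

During the $k$-th prior step, let $\mu_t$ be the law of the algorithm, and let $\pi_t$ evolve from $\pi^Z$ under $Q_t$. Define

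$$
I_k=\frac1\eta\int_0^\eta\mathsf{FI}_{\tilde Q_t}(\pi_t\|\mu_t)\,dt,\qquad
J_k=\frac1\eta\int_0^\eta\mathsf{FI}_{Q_t}(\mu_t\|\pi_t)\,dt .
$$

The quantity $I_k$ is the one in (1).

**Theorem 1.** *Run SGDD at a fixed $\eta>0$ with fixed kernels satisfying Assumptions 1–3.*

*(a) For every $K$,*

$$
\frac1K\sum_{k=1}^KI_k\le\frac{2\,\mathsf{KL}(\pi^X\|\mu^{(0)})}{K\eta}+\frac{2\delta}\eta .
$$

*(b) Put $\mathcal E=(1+R)/K$. If $\mathcal E+\delta\le c$, then $I_K\le C(\mathcal E+\delta)/\eta$. For the discretized sampler this reads*

$$
\underbrace{I_K}_{\text{last iteration}}\le C\Bigg(\underbrace{\frac{1+R}{K\eta}}_{\text{initialization}}+\underbrace{M\epsilon^2}_{\text{score}}+\underbrace{\frac{ML^2\eta^2}{H^2}}_{\text{discretization}}+\underbrace{\frac{\delta_\ell}{\eta}}_{\text{likelihood step}}\Bigg).
$$

All proofs are in Appendix A. Part (a) follows the usual telescoping argument, with an elementary inequality that removes $c_B$ and squares the errors. Part (b) is our main result. Under the density-ratio assumption of [1], $R$ is at most the assumed bound on the log-ratio. Since the initialization is arbitrary, part (b) also applies, with $R=V$, to any schedule that is constant on the second half of the run.

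The next theorem allows the noise level to change until the end.

**Theorem 2.** *Run the discretized sampler with exact likelihood steps at levels $\eta_1,\dots,\eta_K$. Suppose that $|\log(\eta_{k+1}/\eta_k)|\le\zeta$ for some $\zeta\ge1/K$, and that Assumptions 1–2 hold at the final level $\eta=\eta_K\le1$. Suppose also that the learned score satisfies*

$$
|\log s_\theta(x;t)_y-\log s_\theta(x;t')_y|\le L'\,|\log(t/t')|\qquad(0<t,t'\le2\eta).
$$

*Put $\Theta=D+(1+L')\sqrt{1+M\eta}$ and $\mathcal E=(\zeta\Theta V)^{2/3}$. If $\mathcal E+\delta\le c$, then $I_K\le C(\mathcal E+\delta)/\eta$ for every initialization.*

The geometric schedule of [1] has $\zeta=\log(\eta_{\max}/\eta_{\min})/K$. With its endpoints fixed, we obtain $I_K=O(K^{-2/3})+O(M\kappa^2)$.

Both theorems lead to a bound on the output law itself, measured against the true posterior. Let $Q_*(x,y)=p(y)/(Np(x))$ for neighbors $x,y$.

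**Corollary 1.** *Assume the hypotheses of Theorem 1(b) or Theorem 2, with the corresponding $\mathcal E$. Suppose that $\ell(y)\le\Gamma\ell(x)$ for all neighbors and that $\eta(M+D\Gamma)\le1$. Then*

$$
\mathsf{FI}_{Q_*}(\pi_*\|\mu^{(K)})\le C\Big(\frac{\mathcal E+\delta}{\eta}+M(\eta D\Gamma)^2\Big).
$$

For example, with exact likelihood steps and the fixed level $\eta=K^{-1/3}$, the bound is $O(K^{-2/3}\log K)+O(M\epsilon^2)$, even for $H=1$.

### 3.4 Exchanging the Arguments

Analyses of Langevin methods [4, 5] place the law of the sampler first, as in $J_k$. By Lemma 2, the average of $J_1,\dots,J_K$ is at most $2(R/K+\delta)/\eta$. The last term behaves differently.

**Theorem 3.** *In the setting of Theorem 1, let $K\ge2$ and $\Sigma=R+K\delta+\log K$. If $\Sigma\le cK$, then*

$$
\eta J_K\le C\Big(\min\{\Sigma,\,V+\log K\}\,\frac{\sqrt{\Sigma\log K}}{K}+\delta\Big).
$$

For exact steps, this gives $J_K\le C(R+\log K)^{3/2}\sqrt{\log K}/(K\eta)$.

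## 4 Examples

Both of the following families use $N=2$ and exact likelihood steps.

**Proposition 1.**

*(a) For all $D$, $K$, $\eta\le1$ and $\kappa\le1/2$, there is an instance with $M=D/2$, $R\asymp D$ and*

$$
\min\{I_K,J_K\}\ge c\,(Re^{-4K\eta}+M\kappa^2).
$$

*(b) For all $n\ge C$ and all $\eta$ with $a=a(\eta)\le1/8$, there are an instance with exact steps and $D=3n$, and an integer $K\asymp n/a$, such that $R\asymp n\log(1/a)$ and*

$$
J_K\ge\frac{c\,R^{3/2}}{K\eta\sqrt{\log(1/a)}} .
$$

Part (a) with $\eta=1/K$ matches the term $R/(K\eta)$ of Theorem 1(b), and for large $K\eta$ it matches the term $M\kappa^2$. Part (b) matches Theorem 3 for exact steps up to factors logarithmic in $K$. It includes runs of polynomial length, for instance $a=1/n$.

## 5 Conclusion

For the criterion of [1], the last iteration of SGDD converges at the same rate in $K$ as the average, with quadratic error terms. The guarantee extends, at a slower rate, to annealed schedules and to the true posterior. With the arguments exchanged, the last iteration can lose a factor $\sqrt R$ relative to the averaged bound, up to logarithms.

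## A Theory

**Notation.** We index half-steps by $j$. The exact kernel $S_j$ is $B$ for odd $j$ and $A$ for even $j$, and $\tilde S_j$ is the implemented kernel. Let $\tilde{\mathbb P}$ be the law of the implemented path $(W_0,\dots,W_n)$, and let $\mu_j$ be the law of $W_j$, so that $\mu_{2k}=\mu^{(k)}$. Let $\mathbb P$ be the law of the exact path started from $\pi^X$. Under $\mathbb P$, each of $W_{j-1}$ and $W_{j+1}$ has conditional law $S_{j+1}(W_j,\cdot)$ given $W_j$. The central quantity is

$$
\Delta_K=\mathbb E_{\pi^X}\big(\mu^{(K)}/\mu^{(K-1)}-1\big)_+ .
$$

Rényi divergences increase with the order and satisfy data processing [16]. By successive conditioning, the divergence between two Markov path laws is at most the initial divergence plus the sum of the worst-case one-step divergences. We also use

$$
\mathsf{KL}(\alpha\|\gamma)\le2\,\mathsf{KL}(\alpha\|\beta)+\mathsf D_2(\beta\|\gamma), \tag{2}
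$$

$$
\mathsf D_2(\alpha\|\gamma)\le\tfrac32\mathsf D_4(\alpha\|\beta)+\mathsf D_3(\beta\|\gamma). \tag{3}
$$

The first is the Donsker–Varadhan inequality for $\log(\beta/\gamma)$. The second is Cauchy–Schwarz under $\beta$.

### A.1 Lemmas

**Lemma 1 (Kernel bounds).** *Under Assumptions 1–3, corresponding rows of $A,\tilde A$ and of $B,\tilde B$ have $\mathsf D_4$ divergence at most $\delta$ in both orders. Moreover $V\ge1$, and entrywise $A\ge e^{-V}$, $\pi^X\ge e^{-V}$ and $\tilde A\ge e^{-2V-\delta}$.*

*Proof.* Consider a jump process whose maximal exit rate integrates to at most $T$. Multiply each rate by a factor $1+u$, where $u$ may depend on the time and the jump, and let $Z$ be the path likelihood ratio. Then $Z^\lambda$ is the likelihood ratio for the factors $(1+u)^\lambda$, multiplied by the exponential of the integrated rates weighted by $(1+u)^\lambda-1-\lambda u$. Hence, for $\lambda\notin(0,1)$,

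$$
\log\mathbb EZ^\lambda\le T\sup_u\,[(1+u)^\lambda-1-\lambda u]. \tag{4}
$$

For $\lambda\in\{4,-3\}$ and $|u|\le1/2$, the bracket is at most $22u^2$. Taking $T=M\eta$ gives the claim for $A,\tilde A$. The claim for $B,\tilde B$ is Assumption 3.

Assumption 1 at $t=\eta$ gives $p(y)\le NMp(x)$ for neighbors. Thus $NM\ge1$ and $\min p\ge(N^2M)^{-D}$. Also $A(z,x)\ge p(x)a(\eta)^D$ and $1/a(\eta)\le1+N/\eta$. This bounds $A$, and hence $\pi^X=\pi^ZA$. The bound on $\tilde A$ follows from

$$
\beta(x)\ge\alpha(x)^2e^{-\mathsf D_2(\alpha\|\beta)}, \tag{5}
$$

which is obtained by keeping one term in the definition of $\mathsf D_2$. ∎

**Lemma 2 (Dissipation in one iteration).** *If iteration $k$ satisfies Assumptions 1–3, then*

$$
\eta I_k\le2\big[\mathsf{KL}(\pi^X\|\mu^{(k-1)})-\mathsf{KL}(\pi^X\|\mu^{(k)})\big]+2\delta\le2\Delta_k+2\delta,
$$

$$
\eta J_k\le2\big[\mathsf{KL}(\mu^{(k-1)}\|\pi^X)-\mathsf{KL}(\mu^{(k)}\|\pi^X)\big]+2\delta .
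$$

*Proof.* For $u\ge0$ and $v,\rho>0$, maximizing over $\rho$ gives

$$
u\log\rho-v(\rho-1)\le u\log(u/v)-u+v\le(u-v)^2/v.
$$

Apply this to $u-w$ and $v-w$, where $0\le w\le\min\{u,v/2\}$. We obtain

$$
u\log\rho-v(\rho-1)\le-w\,\psi(\rho)+2(u-v)^2/v. \tag{6}
$$

If $\alpha_t$ and $\beta_t$ evolve with rates $u_t$ and $v_t$, differentiation gives

$$
\partial_t\mathsf{KL}(\alpha_t\|\beta_t)=\sum_{x\ne y}\alpha_t(x)\big[u_t(x,y)\log\rho-v_t(x,y)(\rho-1)\big],\qquad \rho=\frac{\alpha_t(y)\beta_t(x)}{\beta_t(y)\alpha_t(x)}. \tag{7}
$$

Assumption 2 permits $w=v/2$ for both $(u,v)=(Q,\tilde Q)$ and $(u,v)=(\tilde Q,Q)$. In each case, (7) is at most $-\frac12\mathsf{FI}+4M\kappa^2$. Integrate over the prior step. By the chain rule and data processing, the likelihood step increases either KL divergence by at most $\delta_\ell$. Finally, the first bracket in the statement equals $\mathbb E_{\pi^X}\log(\mu^{(k)}/\mu^{(k-1)})\le\Delta_k$. ∎

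**Lemma 3 (Deleting an iteration).** *Let $n\ge2$, and let $\tilde S_1,\dots,\tilde S_n$ be any positive kernels. For $1\le j<n$, put*

$$
\mu^{[j]}=\mu_0\tilde S_1\cdots\tilde S_{j-1}\tilde S_{j+2}\cdots\tilde S_n .
$$

*Then every distribution $\nu$ satisfies*

$$
\frac1{n-1}\sum_{j=1}^{n-1}\mathbb E_\nu\frac{\mu^{[j]}}{\mu_n}\ \ge\ 1-\frac{8\,\mathsf{KL}(\nu\|\mu_n)+4\,\mathsf D_2(\tilde{\mathbb P}\|\mathbb P)}{n-1}.
$$

*Proof.* Put $h_n=\nu/\mu_n$ and $h_j=\tilde S_{j+1}h_{j+1}$. Let $\mathbb Q$ have density $h_n(W_n)$ with respect to $\tilde{\mathbb P}$. Then $\mathsf{KL}(\mathbb Q\|\tilde{\mathbb P})=\mathsf{KL}(\nu\|\mu_n)$. The law $\mathbb Q$ is Markov, with marginals $q_j=\mu_jh_j$ and with backward and forward kernels

$$
\alpha_j(u,v)=\frac{\mu_{j-1}(v)\tilde S_j(v,u)}{\mu_j(u)},\qquad
\beta_j(u,v)=\frac{\tilde S_{j+1}(u,v)h_{j+1}(v)}{h_j(u)}.
$$

Substituting these formulas and summing over $u$ gives

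$$
\sum_{u,v}q_j(u)\frac{\alpha_j(u,v)\beta_j(u,v)}{\tilde S_{j+1}(u,v)}=\sum_v\mu_{j-1}(v)h_{j+1}(v)=\mathbb E_\nu\frac{\mu^{[j]}}{\mu_n}.
$$

Fix $u$, and write $\alpha,\beta,S,\tilde S$ for row $u$ of $\alpha_j,\beta_j,S_{j+1},\tilde S_{j+1}$. Then

$$
\sum_v\frac{\alpha\beta}{\tilde S}\ge\Big(\sum_v\sqrt{\alpha\beta}\Big)^2\ge1-\|\sqrt\alpha-\sqrt\beta\|_2^2\ge1-2\,\mathsf{KL}(\alpha\|S)-2\,\mathsf{KL}(\beta\|S).
$$

The first step is Cauchy–Schwarz, and the second is $t^2\ge2t-1$. The third uses the triangle inequality and $\|\sqrt\alpha-\sqrt S\|_2^2\le\mathsf{KL}(\alpha\|S)$.

The kernel $S_{j+1}$ is both the forward and the backward kernel of $\mathbb P$ at time $j$. The chain rule, applied once in each time direction, therefore shows that each of

$$
\sum_{j=1}^{n-1}\mathbb E_{q_j}\mathsf{KL}(\beta_j\|S_{j+1})\qquad\text{and}\qquad\sum_{j=1}^{n-1}\mathbb E_{q_j}\mathsf{KL}(\alpha_j\|S_{j+1})
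$$

is at most $\mathsf{KL}(\mathbb Q\|\mathbb P)$. The average in the statement is thus at least $1-4\,\mathsf{KL}(\mathbb Q\|\mathbb P)/(n-1)$. Apply (2). ∎

The next two lemmas are needed only for Theorem 3. Let $\Omega$ be the disjoint union of the $x$-space and the $z$-space. The kernels $A,B$ form one kernel $S$ on $\Omega$, which is reversible for $\bar\pi=(\pi^X+\pi^Z)/2$. Define $\tilde S$ in the same way, and let $U$ be its action on densities, so that $\bar\pi\,Uf=(\bar\pi f)\tilde S$.

For $0<\theta\le1/3$ and $q=1/(1-\theta)$, let $\mathcal W$ be the numerical range of $U$ on complex $L^q(\bar\pi)$:

$$
\mathcal W=\Big\{\textstyle\sum\bar\pi\,(Uf)\,\bar f\,|f|^{q-2}:\ \|f\|_q=1\Big\}.
$$

**Lemma 4 (Numerical range).** *If $\delta\le1$, then every $w\in\mathcal W$ satisfies*

$$
|w|\le\exp\Big(3\theta\delta-\tfrac1{64}\min\{\theta,\sqrt\theta\,|\operatorname{Im}w|\}\Big).
$$

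*Proof.* The claim is trivial for $|w|<1/2$, so suppose $|w|\ge1/2$. By continuity, we may assume that $f$ has no zeros. Put $g=|f|^q$ and $\xi(u,v)=\arg f(u)-\arg f(v)$. On pairs with $S(u,v)>0$, define the probability measures

$$
F(u,v)=\bar\pi(u)g(u)S(u,v),\qquad\tilde F(u,v)=\bar\pi(u)g(u)\tilde S(u,v).
$$

Reversibility gives $F^\top(u,v)/F(u,v)=g(v)/g(u)$. Therefore

$$
w=\sum Ge^{i\xi},\qquad G=\tilde F\,(F^\top/F)^\theta=\tilde F^{\,1-3\theta}\Big(\sqrt{\tilde FF^\top}\Big)^{2\theta}\big(\tilde F^2/F\big)^\theta .
$$

Let $m=\sum G$, $h=\|\sqrt{\tilde F}-\sqrt{F^\top}\|_2^2$ and $\gamma=h+2\delta$. Lemma 1 gives $\sum\tilde F^2/F\le e^\delta$, so $\sum(\tilde F-F)^2/F\le2\delta$. Hölder's inequality gives $m\le e^{\theta(\delta-h)}$, and in particular $1/2\le m\le2$. With $\varrho=|w|/m\le1$, it follows that

$$
\log|w|\le3\theta\delta-\theta\gamma-(1-\varrho^2)/2. \tag{8}
$$

This proves the lemma if $\gamma\ge1/64$. Suppose now that $\gamma<1/64$.

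Pointwise, $G$ lies between the smallest and the largest of $\tilde F$, $F^\top$ and $\tilde F^2/F$. Since $(\tilde F/\sqrt F-\sqrt{\tilde F})^2\le(\tilde F-F)^2/F$, we get $\|\sqrt G-\sqrt{\tilde F}\|_2^2\le\gamma$. Also $\|\sqrt F-\sqrt{\tilde F}\|_2^2\le2\delta$. The triangle inequality along $G,\tilde F,F^\top,\tilde F^\top,G^\top$ now gives $\|\sqrt G-\sqrt{G^\top}\|_2\le4\sqrt\gamma$.

Since $\xi$ is antisymmetric, $2\operatorname{Im}w=\sum(G-G^\top)\sin\xi$. Under $G/m$, the variance of $\sin\xi$ is at most that of $e^{i\xi}$, which is $1-\varrho^2$. Cauchy–Schwarz yields

$$
(\operatorname{Im}w)^2\le16\gamma\sum G\sin^2\xi\le32\gamma(1-\varrho^2)+32\gamma(\operatorname{Im}w)^2 .
$$

Thus $(\operatorname{Im}w)^2\le64\gamma(1-\varrho^2)$, and

$$
\theta\gamma+(1-\varrho^2)/2\ge\sqrt{2\theta\gamma(1-\varrho^2)}\ge\sqrt{\theta/32}\,|\operatorname{Im}w|.
$$

Insert this in (8). ∎

**Lemma 5 (Consecutive iterates).** *Under the hypotheses of Theorem 3,*

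$$
\mathsf{TV}(\mu^{(K-1)},\mu^{(K)})\le C\sqrt{\Sigma\log K}/K.
$$

*Proof.* Fix a set $E$ in the $x$-space. We show that a windowed version of $k\mapsto\mu^{(k)}(E)$ has negligible high frequencies, and then use the standard proof of Bernstein's inequality.

Put $\Lambda=\log K$, $\theta=\Lambda/(3\Sigma)$ and $\omega=C_1\sqrt{\Sigma\Lambda}/K$. Choose $C_1$ large and then $c$ small. Then $K$ is large, $\omega$ is small, $\omega\ge C_1\Lambda/K$, and

$$
3\theta\delta\le\Lambda/K,\qquad\tfrac1{64}\min\{\theta,\sqrt\theta\,\omega/2\}\ge12\Lambda/K. \tag{9}
$$

*Polynomials in $U$.* Hölder's inequality gives $\|(\lambda-U)f\|_q\ge\operatorname{dist}(\lambda,\mathcal W)\|f\|_q$. Take the union of the grid squares of side $1/(4K)$ that meet the $1/(4K)$-neighborhood of $\mathcal W$. Its boundary encloses the spectrum and has length $O(K)$, and the resolvent has norm at most $4K$ there. For every polynomial $\Phi$, Cauchy's formula gives

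$$
\|\Phi(U)\|_{q\to q}\le CK^2\sup\{|\Phi(\lambda)|:\operatorname{dist}(\lambda,\mathcal W)\le1/K\}. \tag{10}
$$

*The window.* Let $r$ be the least odd integer with $r\ge10\Lambda$, and let $m$ be the least even integer with $m\ge2/\omega$. Then $rm\le K/2$. The polynomial $((1+z+\dots+z^{m-1})/m)^r$ has odd degree and symmetric unimodal coefficients. Its two central coefficients are therefore equal and maximal, and they are at least $1/K$. Divide by this value and multiply by a power of $z$ to obtain $\chi(z)=\sum\chi_kz^k$ with

$$
0\le\chi_k\le1,\qquad\chi_{K-1}=\chi_K=1,\qquad\chi_k=0\ \text{ for }k\notin[K/2,3K/2].
$$

Let $\lambda$ be within $1/K$ of $\mathcal W$, let $\varphi$ be an angle at circular distance at least $16\omega$ from zero, and put $z=e^{i\varphi}\lambda^2$. Lemma 4 and (9) give $|\lambda|\le e^{(\Lambda+1)/K}$. Hence

$$
|\chi(z)|\le e^3K^4\,\min\{1,|\lambda|\}^K\,\min\Big\{1,\frac2{m|1-z|}\Big\}^r .
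$$

One of the last two factors is at most $K^{-10}$:

- If $|\lambda|\le1/2$, this is immediate.
- If $|\operatorname{Im}\lambda|\ge\omega$, Lemma 4 and (9) give $|\lambda|\le e^{-11\Lambda/K}+1/K\le e^{-10\Lambda/K}$.
- Otherwise, $\arg\lambda^2$ is within $8\omega$ of zero. Then $|1-z|\ge\sin8\omega\ge4\omega$, and the last factor is at most $4^{-r}$.

*Smoothing.* The density $f_0=\mu^{(0)}/\bar\pi$ has $\|f_0\|_1=1$ and, by Lemma 1, $\|f_0\|_2^2\le2e^R$. Interpolation gives $\|f_0\|_q\le(2e^R)^\theta\le2K$. Put $b_k=\chi_k\,\mu^{(k)}(E)\in[0,1]$, extended by zero to $\mathbb Z$. For the angles above, (10) gives

$$
\Big|\sum_kb_ke^{ik\varphi}\Big|\le\|\chi(e^{i\varphi}U^2)f_0\|_q\le CK^{-3}.
$$

Fix a Schwartz function $\Psi$ whose Fourier transform takes values in $[0,1]$, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. Let $g_k=16\omega\Psi(16\omega k)$. By Poisson summation, the Fourier series of $g$ takes values in $[0,1]$ and equals one for $|\varphi|\le16\omega$. Thus $\|b-g*b\|_\infty\le CK^{-3}$. Also $\sum_k|g_k-g_{k-1}|\le16\omega\|\Psi'\|_1$. It follows that

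$$
|\mu^{(K)}(E)-\mu^{(K-1)}(E)|=|b_K-b_{K-1}|\le C\omega.\qquad∎
$$

### A.2 Proof of Theorem 1

Part (a) follows by summing Lemma 2 over $k$. For part (b), Lemma 2 reduces the claim to

$$
\Delta_K\le C(\mathcal E+\delta). \tag{11}
$$

If $R_0>V$, discard the first iteration. By Lemma 1, the new initial divergence is at most $2V+\delta\le3R$. We may therefore assume $R_0\le3R$.

Put $n=2K$, $m=n-1$ and $\sigma=R_0+n\delta$, and write $\pi$ for $\pi^X$. By Lemma 1, both $\mathsf D_4$ divergences between $\mathbb P$ and $\tilde{\mathbb P}$ are at most $\sigma$. The same holds for their marginals.

The kernels have period two, so $\mu^{[j]}=\mu_{n-2}$ for every $j$. Let $r=\mu_{n-2}/\mu_n$. For a nonempty set $E$, take $\nu=\pi(\cdot\mid E)$. By (2), $\mathsf{KL}(\nu\|\mu_n)\le2\log(1/\pi(E))+\sigma$. Lemma 3 now gives

$$
\mathbb E_\pi[1-r\mid E]\le\frac{16\log(1/\pi(E))+12\sigma}{m}. \tag{12}
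$$

On $E_1=\{1/2\le r<1\}$ we have $1/r-1\le2(1-r)$. By (12) and $t\log(1/t)\le1/e$, this set contributes at most $(12+24\sigma)/m$ to $\Delta_K$.

For $E_2=\{r<1/2\}$, (12) gives $\pi(E_2)\le\exp(3\sigma/4-m/32)$. By Hölder's inequality, this set contributes at most

$$
\pi(E_2)^{1/3}\Big\|\frac{\mu_n}\pi\Big\|_{L^3(\pi)}\Big\|\frac\pi{\mu_{n-2}}\Big\|_{L^3(\pi)}\le e^{\sigma/4-m/96}\,e^{3\sigma/4}\,e^{\sigma}.
$$

Adding the two contributions,

$$
\Delta_K\le\frac{12+24\sigma}{m}+e^{2\sigma-m/96}.
$$

For small $c$ we have $\sigma\le m/384$, so the last term is at most $e^{-m/192}\le71/m$. This proves (11). ∎

### A.3 Proof of Theorem 2

We again prove (11), this time through a pointwise bound. Let $m=\lceil V/\mathcal E\rceil$. Then $m\zeta\Theta\le2\sqrt{\mathcal E}$. For small $c$, this gives $m\le K$, and the last $m$ noise levels lie in $[\eta/2,2\eta]$. Restrict attention to these iterations, and put $n=2m$. The reference law $\mathbb P$ uses the exact kernels at the final level $\eta$.

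*Variation of the kernels.* Consider two levels in this window whose logarithms differ by at most $\xi$. We claim that, for $\lambda\ge2$ with $\lambda\Theta\xi\le1$, corresponding rows of their implemented kernels satisfy

$$
\mathsf D_\lambda\le C\lambda\Theta^2\xi^2. \tag{13}
$$

The rows $B(x,\cdot)$ form an exponential family with statistic $d(x,\cdot)\in[0,D]$ and parameter $\log a$. The second derivative of the log-partition function is at most $D^2/4$. Moreover, $0\le d\log a(t)/d\log t\le1+t\le3$. This gives (13) for likelihood steps.

Rescale each prior step to unit time. At level $\eta'$, its rates on the $h$-th interval are $\eta's_\theta(\cdot\,;(1-h/H)\eta')/N$, for $0\le h<H$. The logarithms of the rates at the two levels differ by at most $(1+L')\xi$, and all exit rates in the window are at most $CM\eta$. Now (13) follows from (4), since $e^{\lambda v}-1-\lambda(e^v-1)\le C\lambda^2v^2$ for $|\lambda v|\le1$.

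*Deletion.* Apply (13) with $\lambda=4$ and $\xi=m\zeta$, followed by (3) and Lemma 1. Every row of $\tilde S_j$ then has $\mathsf D_2$ divergence at most $C\mathcal E+\delta$ from the corresponding row of $S_j$. Since $\pi^X\ge e^{-V}$,

$$
\mathsf D_2(\tilde{\mathbb P}\|\mathbb P)\le V+n(C\mathcal E+\delta).
$$

Fix $x$. Lemma 1 gives $\mu_n(x)\ge e^{-3V}$. Lemma 3, with $\nu$ the point mass at $x$, provides an index $j$ such that

$$
\mu^{[j]}(x)\ge\big(1-C(\mathcal E+\delta)\big)\mu_n(x)\ge e^{-4V}. \tag{14}
$$

*Moving the deletion to the end.* The laws $\mu^{[j]}$ and $\mu_{n-2}$ arise from the same initial law through $n-2$ steps. At each step, their kernels coincide or come from consecutive iterations. By (13) with $\lambda=n$ and $\xi=\zeta$,

$$
\mathsf D_n(\mu^{[j]}\|\mu_{n-2})\le Cn^2\Theta^2\zeta^2\le C\mathcal E.
$$

Keeping only the term $x$ in this divergence, and using (14) and $V/(n-1)\le\mathcal E$, we get

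$$
\frac{\mu^{[j]}(x)}{\mu_{n-2}(x)}\le e^{C\mathcal E}\,\mu^{[j]}(x)^{-1/(n-1)}\le e^{(C+4)\mathcal E}.
$$

Together with (14), this shows that $\mu_n(x)/\mu_{n-2}(x)\le1+C(\mathcal E+\delta)$ for every $x$. So (11) holds, and Lemma 2 applied to the last iteration completes the proof. ∎

### A.4 Proof of Corollary 1

For the analysis only, append one more iteration at level $\eta$. Then (11) gives $\Delta_{K+1}\le C(\mathcal E+\delta)$. Put $\mu=\mu^{(K)}$, $T=BA$, $\tilde T=\tilde B\tilde A$ and

$$
\rho(x,y)=\frac{\pi^X(y)\mu(x)}{\mu(y)\pi^X(x)}.
$$

Stationarity gives $\sum\pi^X(x)T(x,y)\log\rho=0$, while

$$
\sum_{x,y}\pi^X(x)\tilde T(x,y)(\rho-1)=\mathbb E_{\pi^X}\big[\mu^{(K+1)}/\mu-1\big]\le\Delta_{K+1}.
$$

By Lemma 1, $\sum_y(T-\tilde T)^2/\tilde T\le e^{2\delta}-1\le4\delta$ for each $x$. Apply (6) with $u=T$, $v=\tilde T$ and $w=\frac12\min\{T,\tilde T\}$ to obtain

$$
\tfrac12\sum_{x,y}\pi^X(x)\min\{T(x,y),\tilde T(x,y)\}\,\psi(\rho)\le\Delta_{K+1}+8\delta. \tag{15}
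$$

We next bound these kernels from below. Let $g=P_\eta\ell/\ell$. Under $P_\eta$, each coordinate changes independently with probability at most $\eta$, and $P_\eta(x,x)\ge e^{-\eta D}$. Hence

$$
e^{-\eta D}\le g\le e^{\eta D(\Gamma-1)}. \tag{16}
$$

So $B(x,x)=P_\eta(x,x)/g(x)\ge1/e$, and $\tilde B(x,x)\ge e^{-2-\delta}$ by (5).

For $t\le\eta$, we have $p_t\ge e^{-Dt}p$ and $\partial_tp_t\le Mp_t$. These imply $Q_t\ge Q_*/e$ off the diagonal. Considering paths with exactly one jump shows that $A(x,y)$ and $\tilde A(x,y)$ are both at least $c\eta Q_*(x,y)$ for neighbors $x,y$. The same then holds for $T$ and $\tilde T$, and (15) becomes

$$
\mathsf{FI}_{Q_*}(\pi^X\|\mu)\le C(\mathcal E+\delta)/\eta .
$$

Finally, $\pi^X\propto\pi_*g$. By (16), $\pi_*\le e\,\pi^X$, and replacing $\pi^X$ by $\pi_*$ changes $\log\rho$ by at most $\eta D\Gamma\le1$. For $|t|\le1$,

$$
\psi(e^{s+t})\le C\big(\psi(e^s)+t^2\big).
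$$

Indeed, $\psi(e^s)\asymp s^2$ for $|s|\le3$, and $\psi(e^{s+t})\asymp\psi(e^s)$ for $|s|\ge2$. Summing this inequality against $\pi_*(x)Q_*(x,y)$ proves the corollary. ∎

### A.5 Proof of Theorem 3

We use the mixture argument for continuity of entropy, as in [17]. Let $\mu=\mu^{(K-1)}$, $\mu'=\mu^{(K)}$, $\tau=\mathsf{TV}(\mu,\mu')$ and $\mathcal H=\mathsf{KL}(\cdot\|\pi^X)$. We may assume $\tau>0$. Write

$$
\mu=(1-\tau)\nu+\tau\alpha,\qquad\mu'=(1-\tau)\nu+\tau\beta
$$

for distributions $\nu,\alpha,\beta$. Convexity gives $\mathcal H(\mu)\le(1-\tau)\mathcal H(\nu)+\tau\mathcal H(\alpha)$. The convexity gap of a two-component mixture is at most the binary entropy of $\tau$, so $\mathcal H(\mu')\ge(1-\tau)\mathcal H(\nu)-\tau\log(e/\tau)$. Since $\alpha\le\mu/\tau$, (2) gives $\mathcal H(\alpha)\le2\log(1/\tau)+\mathsf D_2(\mu\|\pi^X)$. Therefore

$$
\mathcal H(\mu)-\mathcal H(\mu')\le\tau\big(\mathsf D_2(\mu\|\pi^X)+3\log(e/\tau)\big).
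$$

By Lemma 1, $\mathsf D_2(\mu\|\pi^X)\le\min\{R+2K\delta,V\}$. The right side of the display increases with $\tau\in(0,1]$. Substitute the bound of Lemma 5, which lies in $[1/K,1]$ for small $c$, and apply Lemma 2. ∎

### A.6 Proof of Proposition 1

**(a)** Take the uniform prior on $\{\pm1\}^D$ and a constant likelihood. Let the learned score be $1+\kappa$ for a flip to $+1$ and $1-\kappa$ for a flip to $-1$. Start from independent coordinates with mean $1/2$, so that $R\asymp D$.

The coordinates remain independent, with a common mean $b\le1/2$. A likelihood step multiplies $b$ by $e^{-\eta}$, and during a prior step $\dot b=\kappa-b$. Hence $b\ge\frac12e^{-2K\eta}$ throughout the run. A full iteration is an increasing affine map of $b$ with fixed point $\kappa/(1+e^{-\eta})\in[\kappa/2,1/2]$. So $b\ge\kappa/2$ after each iteration, and $b\ge\kappa/6$ at all times.

Every flip has rate at least $1/4$. The density ratio across it is $((1+b)/(1-b))^{\pm1}$, where $\psi$ is at least $cb^2$. Both Fisher informations are therefore at least $cDb^2$.

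**(b)** The example is a biased walk that falls into a deep well at a sharply concentrated time. Identify $i\in\{0,\dots,3n\}$ with the string $1^i0^{3n-i}$. Put

$$
w_i=2^i\quad(i<3n),\qquad w_{3n}=4^na^{-n}.
$$

For now, take $p\propto\ell=w$ with zero weight off this path. Then $A(i,j)=B(i,j)\propto w_ja^{|i-j|}$. Both marginals equal

$$
\pi(i)\propto w_i\sum_jw_ja^{|i-j|}.
$$

Let $\Lambda=2n\log(1/a)$. Summing geometric series gives $\pi(3n)\asymp1$, and $\pi(i)\asymp4^{i-2n}a^{2n}(1+(2a)^{2n-i})$ for $i<3n$. For large $n$, it follows that $\log(1/\pi)\le2\Lambda$ everywhere on the path, and that $\log(1/\pi(i))\ge\Lambda-C$ for $i\le2n$.

*The time of the fall.* Let $(Y_j)$ be the walk on $\mathbb Z$ started at $n$, with step law proportional to $2^ka^{|k|}$. Its steps have mean $v\asymp a$ and variance $O(a)$. Put $t_\pm=\lfloor(n\pm C_2\sqrt n)/v\rfloor$ for a large constant $C_2$. For $n$ large, Kolmogorov's inequality shows that the following hold together with probability at least $0.95$:

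- $Y_j\in[n/2,5n/2]$ for all $j\le t_+$;
- $Y_j\le2n-\sqrt n$ for all $j\le t_-$;
- $Y_{t_+-1}\ge2n+\sqrt n$.

From a state $i\in[n/2,5n/2]$, our chain jumps to $3n$ with odds comparable to $(2a)^{2n-i}$. Given that it does not, its step law is within $C(2a)^{n/2}$ in total variation of that of $Y$. It leaves $3n$ with probability at most $(2a)^n$ per step.

Since $t_+=O(n/a)$ and $2a\le1/4$, we have $t_+(2a)^{\sqrt n}\to0$ as $n\to\infty$, uniformly in $a$. Start the chain at $n$ and couple it with $Y$ until it jumps to $3n$. Its laws $\nu_j$ then satisfy $\nu_{t_-}([0,2n])\ge0.9$ and $\nu_{t_+}(3n)\ge0.9$. Consequently,

$$
\mathsf{KL}(\nu_{t_-}\|\pi)\ge0.9\Lambda-C-\log(3n+1),\qquad\mathsf{KL}(\nu_{t_+}\|\pi)\le0.2\Lambda+C.
$$

*The Fisher information.* Start SGDD from $\mu_0=(\nu_0+\pi)/2$, so that $\mu_j=(\nu_j+\pi)/2$. Then $\mathsf{KL}(\mu_j\|\pi)$ is within $\log2$ of $\frac12\mathsf{KL}(\nu_j\|\pi)$. It falls by at least $\Lambda/4$ during the $O(\sqrt n/a)$ half-steps between $t_-$ and $t_+$. One of these half-steps therefore dissipates at least $c\Lambda a/\sqrt n$.

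If that half-step has an odd index, start from $\mu_1$ instead, which shifts all indices by one because $A=B$. It is then the prior step of an iteration $K\asymp n/a$.

Finally, replace the zero weights by a sufficiently small positive number. The exact chain has $1/2\le\mu_j/\pi\le1/\pi(n)$, so the finitely many divergences involved converge as this number tends to zero. The same bounds give $R\le3\Lambda$. Also $R\ge\mathsf{KL}(\mu^{(0)}\|\pi)\ge c\Lambda$, since both $R_0$ and $V$ dominate this divergence. For exact steps, (7) identifies $\eta J_K$ with the dissipation in the $K$-th prior step. Hence

$$
\eta J_K\ge\frac{c\Lambda a}{\sqrt n}\asymp\frac{R^{3/2}}{K\sqrt{\log(1/a)}}.\qquad∎
$$

## B Limitations and Future Directions

The last-iterate bounds require $\mathcal E$ and the per-iteration error $\delta$ to be below a universal constant. Outside this regime we prove only the averaged bound. Theorem 1(b) also uses $R$ where (1) uses a KL divergence.

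Like (1), our results assume a uniform relative score error and model discretization by frozen rates. They concern Fisher information, which does not certify the relative weights of well-separated modes. We take $\delta_\ell$ as a parameter and do not bound the number of Metropolis–Hastings steps needed to reach it.

We do not know whether the exponent $2/3$ in Theorem 2 can be raised to one, or whether the logarithms and the dependence on $K\delta$ in Theorem 3 are necessary.
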